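# Diffusion Ambiguity Sets without Score Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative ambiguity set contains the output laws of all generators whose training loss is below a budget. Existing guarantees for such sets, and for diffusion sampling in general, are informative only if the generator approximates the true score. We remove this requirement for tests computed by small circuits. We consider arbitrary data on $[-1,1]^d$ and the Gaussian diffusion sampler with a geometric noise schedule, trained with the likelihood-weighted loss.

We prove that the inclusive KL divergence witnessed by a small circuit with polynomially bounded range is at most the training loss that a polynomially larger denoiser can remove. The additional error for $T$ steps is $\tilde O(d/T)$, plus a chosen inverse-polynomial tolerance. We then locate the ambiguity set of all denoisers of a given circuit size. Up to indistinguishability by a given family of small circuits, it lies between two inclusive KL balls around the noised data law. Their radii are, up to these errors, the budget minus the best loss at a polynomially smaller and a polynomially larger size. The inner inclusion requires Lipschitz tests and polynomially many steps. Where the best loss is flat in model size, the two balls nearly coincide. This can happen even when every model of subexponential size has a score error of $\Omega(d)$ nats.

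## 1 Introduction

Distributionally Robust Optimization (DRO) selects the decision with the least worst-case risk over an ambiguity set of distributions. The set should contain the shifts that may occur at test time, and it should exclude distributions unrelated to the data.

Wen and Yang (2026) proposed a Generative Ambiguity Set (GAS), which consists of the generators with training loss at most $\epsilon$. They support it in two ways. Consistency with the data comes from bounding the inclusive KL divergence by the training loss plus terms that involve the entropy of the data. Coverage of test distributions comes from assuming that each of them is close to some generator in Wasserstein distance.

Both arguments require the generator class to approximate distributions statistically. The same requirement underlies the convergence theory of diffusion models, where it appears as $L^2$ accuracy of the score. A model of feasible size may be far from meeting it. The data may have too much structure to store, or their score may be hard to compute. The entropy bound is then vacuous for every model in the class.

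We ask what a training-loss budget means in that situation. We show that, for tests and decision losses of bounded complexity, the entropy can be replaced by the best training loss attainable at a comparable model size.

Our contributions are as follows. They concern the sampler of Section 4.1, and capacity is measured by circuit size.

**(1)** We give an algorithm that converts a test separating generated samples from data into a denoiser with lower training loss. The decrease is at least the KL divergence witnessed by the test, less the usual discretization error and a tolerance (Theorem 1). The data, denoiser and test need not be smooth.

**(2)** For bounded denoisers we prove a converse. This gives a diffusion analogue of Yao's equivalence between unpredictability and pseudorandomness (Corollary 1).

**(3)** We place the GAS between two inclusive KL balls, up to indistinguishability (Theorem 2). For Lipschitz losses and polynomially many steps, this yields an out-of-distribution guarantee with no expressivity assumption (Corollary 2).

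**(4)** We give data for which our bounds are nearly exact and score-based bounds are vacuous. We also show that the cost of the algorithm has the optimal dependence on the range of the test among black-box rules (Section 7).

## 2 Related Work

**Distributionally Robust Optimization.** Van Parys et al. (2021) establish the statistical optimality of inclusive KL balls and derive their dual. We use the density ratios $c/(\lambda-f)$ that arise in this duality. Wen and Yang (2026) and Wen et al. (2026) define ambiguity sets through the diffusion loss. Their analysis does not identify which distributions a class of bounded size contains.

**Guarantees for Diffusion Models.** Song et al. (2021) and Chen et al. (2023) bound sampling error by score error. Benton et al. (2024) obtain a KL discretization error of $\tilde O(d/T)$ without smoothness. Giapitzakis et al. (2026) study the accumulation of score error beyond path-space bounds. These results measure error against the true score, which can be cryptographically hard to estimate (Song, 2024).

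Montanari and Vu (2025) give conditional examples of drifts that are nearly optimal within a polynomial time budget and still sample incorrectly. We compare each model with polynomially *larger* ones. In our setting, a failure visible to a small test forces the loss to keep falling as size grows. To our knowledge, no earlier result derives a sampling guarantee for arbitrary bounded data from such a comparison alone.

**Prediction and Indistinguishability.** The link between these notions is due to Yao (1982), and Vadhan and Zheng (2012) give a KL version. Alvarez-Melis et al. (2022) and Cao and Vempala (2025) turn distinguishers into better next-token predictors. Our Lemma 2 follows the minimax proofs of the dense model theorem (Reingold et al., 2008).

Reweighting a diffusion through its drift is Doob's $h$-transform. Tzen and Raginsky (2019) approximate such drifts by Monte Carlo networks. Kim et al. (2023) and Husain et al. (2026) refine generators with discriminators. The additional difficulty here is that the improved model must remain a memoryless chain with the same Gaussian variances and the same steps, although the original denoiser is arbitrary.

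## 3 Ambiguity Modeling in DRO

**Distributionally Robust Optimization.** Let $\mathcal X=[-1,1]^d$. Given a loss $f(w,x)\in[0,1]$ and an ambiguity set $\mathcal A$ of laws on $\mathcal X$, DRO solves
$$\min_{w\in\mathcal W}\ \sup_{P\in\mathcal A}\ \mathbb E_{P}f(w,x).$$

**Comparing Ambiguity Sets.** This problem depends on a distribution only through the expected losses. For a family $\mathcal F$ of tests $f:\mathcal X\to[0,1]$, define
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|.$$
We write $\mathcal A\subseteq_\delta\mathcal A'$ if every member of $\mathcal A$ is within $d_{\mathcal F}$-distance $\delta$ of a member of $\mathcal A'$. We take $\mathcal F$ finite. Our bounds depend on its cardinality only through $\log|\mathcal F|$, so a parameterized family can be replaced by a net in the supremum norm.

## 4 Ambiguity Modeling with Diffusion Models of Bounded Size

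### 4.1 Probability Model

**Forward Process.** Let $X\sim P_0$, where $P_0$ is any law on $\mathcal X$. Fix $T$ steps with signal-to-noise ratios
$$\gamma_k=(1+\eta)^k-1,\qquad \Delta_k=\gamma_{k+1}-\gamma_k=\eta(1+\gamma_k),$$
where $0<\eta\le1$ and $\Gamma:=\gamma_T\ge1$. For an independent Brownian motion $W$, put $Y(\gamma)=\gamma X+W(\gamma)$ and $Y_k=Y(\gamma_k)$. Let $\mathbb P$ be the law of $(Y_0,\dots,Y_T)$.

After rescaling, this is the noising chain of Ho et al. (2020), listed from noise to data, with geometrically decreasing noise variances $1/(1+\gamma_k)$. See Kingma et al. (2021) and Montanari (2023) for these coordinates.

**Reverse Process.** A denoiser is a sequence of Borel maps $D_k:\mathbb R^d\to\mathbb R^d$. Its sampler and its likelihood-weighted training loss are
$$Y_0=0,\qquad Y_{k+1}=Y_k+\Delta_kD_k(Y_k)+\sqrt{\Delta_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I),$$
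$$J(D)=\frac12\sum_{k<T}\Delta_k\,\mathbb E|X-D_k(Y_k)|^2 .$$
The expectation in $J$ is under the forward process. Let $\mathbb Q_D$ be the path law of the sampler.

The output is $\mathrm{clip}(Y_T/\Gamma)$, where clip is the projection onto $\mathcal X$. Its law is denoted by $P_D$ under $\mathbb Q_D$ and by $\bar P_0$ under $\mathbb P$. Thus the nominal law $\bar P_0$ is the data with noise of variance $1/\Gamma$, clipped to $\mathcal X$.

If $\mathbb W$ is the path law with zero drift and $J(D)<\infty$, the Gaussian densities give
$$\mathbb E_{\mathbb P}\log\frac{d\mathbb Q_D}{d\mathbb W}=\frac\Gamma2\mathbb E|X|^2-J(D).\tag{1}$$

**The Score-Based Bound.** Let $J^*(\infty)$ be the loss of the Bayes denoiser. Then $J(D)-J^*(\infty)$ is the weighted squared score error. Define
$$\beta=\frac{\eta d}{2}(1+T\eta)\le\frac{d\log_2^2(1+\Gamma)}{T}.$$
The linear denoiser $y/(1+\gamma_k)$ has loss at most $T\eta d/2$.

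Let $\mathcal I$ be the mutual information of $X$ and $Y_T$. The chain rule gives $D_{\rm KL}(\mathbb P\|\mathbb Q_D)=J(D)-\mathcal I$, so $\mathcal I\le T\eta d/2$. Also $\mathcal I=\frac12\int_0^\Gamma\mathrm{mmse}(\gamma)\,d\gamma$, where the minimum mean squared error is nonincreasing (Guo et al., 2005). Since $\Delta_k=(1+\eta)\Delta_{k-1}$, we obtain the known bounds
$$J^*(\infty)\le(1+\eta)\mathcal I+\frac{\eta d}2,\qquad D_{\rm KL}(\mathbb P\|\mathbb Q_D)\le J(D)-J^*(\infty)+\beta.\tag{2}$$

### 4.2 Generative Ambiguity Set

A *circuit* is a straight-line program with real constants and gates $+,-,\times,\div,\exp$ and $\mathbf 1\{\cdot\ge0\}$. Division by zero returns zero. Its size counts inputs, constants and gates. ReLU and sigmoid networks are examples.

A denoiser has size $S$ if each $D_k$ has a circuit of size at most $S$. Let $J^*(S)$ be the infimum of $J$ over these denoisers. We compare the two sets
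$$\mathcal G(S,\epsilon)=\{P_D: D\text{ has size }S,\ J(D)\le\epsilon\},$$
$$\mathcal K(\rho)=\{P\text{ on }\mathcal X: D_{\rm KL}(\bar P_0\|P)\le\rho\}.$$
The first is the GAS at capacity $S$. The second is the inclusive KL ball, with no limit on complexity. Inequality (2) gives only $\mathcal G(S,\epsilon)\subseteq\mathcal K(\epsilon-J^*(\infty)+\beta)$. This radius is large for every feasible budget when $J^*(S)$ is far above $J^*(\infty)$.

## 5 Algorithm for Turning a Test into a Denoiser

For a function $h$ of the trajectory with values in $[1,B]$, set
$$\mathrm{DV}_D(h)=\mathbb E_{\mathbb P}\log h-\log\mathbb E_{\mathbb Q_D}h .$$
By the Donsker–Varadhan formula, the supremum over all $h$ and $B$ is $D_{\rm KL}(\mathbb P\|\mathbb Q_D)$. We call $\mathrm{DV}_D(h)$ the divergence *witnessed* by $h$.

Reweighting $\mathbb Q_D$ by $h$ raises its log-likelihood by exactly $\mathrm{DV}_D(h)$. However, the reweighted process has memory and non-Gaussian steps, so it is not a diffusion sampler. Algorithm 1 extracts a denoiser from it.

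> **Algorithm 1: Rollout denoiser $D'_k(y)$**
>
> **Input:** denoiser $D$; function $h$ with values in $[1,B]$; integers $n,M$. If $k=0$, return $0$.
>
> 1. Put $\tau=\Delta_{k-1}/n$. Draw $t$ uniformly from $\{\gamma_{k-1}+i\tau:0\le i<n\}$.
> 2. *Re-noise.* Draw a Brownian bridge from $0$ at time $0$ to $y$ at time $\gamma_k$. Keep its values at $\gamma_0,\dots,\gamma_{k-1}$ and $t$.
> 3. *Roll out.* Continue this path from time $t$ with the sampler of $D$, independently $M$ times. Use the drift $D_{k-1}(Y_{k-1})$ until time $\gamma_k$. In each rollout record $Z=(Y(t+\tau)-Y(t))/\sqrt\tau$.
> 4. Accept each rollout with probability $h(Y_0,\dots,Y_T)/B$.
> 5. Let $\bar Z$ be the average of $Z\,\mathbf 1\{|Z|\le 1/(4\sqrt{\tau d})\}$ over accepted rollouts, or $0$ if there are none.
>
> **Return** $\mathrm{clip}(\bar Z/\sqrt\tau)$.

Step 2 removes the memory, because the noisier past of the forward process can be simulated from the present state. Step 5 replaces an arbitrary step by a Gaussian one. The truncation is needed because a rare, distant increment can move the mean of a step while barely changing its likelihood.

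## 6 Analysis

All proofs are in Appendix A. Throughout, $\delta\in(0,1)$, and each poly denotes a universal polynomial.

**Theorem 1 (Consistency without score accuracy).** *Let $P_0$ be any law on $\mathcal X$. Let $D$ be a denoiser of size $S$ with finite loss. Let $h$ be a circuit of size $s$ that maps trajectories to $[1,B]$. There is a denoiser $D'$ on the same $T$ steps, of size $B(S+s)\,\mathrm{poly}(d,\Gamma,T,1/\delta)$, such that*
$$\mathrm{DV}_D(h)\le J(D)-J(D')+\beta+\delta .$$

This is the bound (2), with the same discretization term. The true score has been replaced by a model built from $D$ and $h$.

**Corollary 1 (Denoising and indistinguishability).** *Let $D$ have size $S$.*

*(a) With $K=\mathrm{poly}(d,\Gamma,T,1/\delta)$, every $[0,1]$-valued circuit $g$ of size $s$ on trajectories satisfies*
$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q_D}g|^2\le\tfrac12\big(J(D)-J^*(K(S+s))+\beta+\delta\big).$$

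*(b) Conversely, suppose that $D$ takes values in $\mathcal X$ and some denoiser of size $S'$ has loss at most $J(D)-a$, where $a>0$. Then a $[0,1]$-valued circuit $g$ of size $O(T(S+S'))$ satisfies*
$$\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q_D}g\ge\Big(\frac a{8\Gamma d}\Big)^2 .$$

We next describe the whole sublevel set of the loss.

**Theorem 2 (Characterization of the GAS).** *Let $P_0$ be any law on $\mathcal X$, and let $\mathcal F$ be a finite family of tests of size $s$. For $K\ge1$, define*
$$\rho_+=\epsilon-J^*(KS)+\beta+\delta,\qquad \rho_-=\epsilon-J^*(S/K)-\delta .$$

*(a) If $K\ge\mathrm{poly}(d,\Gamma,T,s,1/\delta)$, then for all $S$ and $\epsilon$,*
$$\mathcal G(S,\epsilon)\subseteq_\delta\mathcal K(\rho_+).$$

*(b) Suppose that the tests are $L$-Lipschitz and $T\ge\mathrm{poly}(d,\Gamma,L,1/\delta)$. If $K\ge\mathrm{poly}(d,\Gamma,T,s,L,\log|\mathcal F|,1/\delta)$, then for all $S$ and $\epsilon$,*
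$$\mathcal K(\rho_-)\subseteq_\delta\mathcal G(S,\epsilon).$$

Part (b) takes the place of an expressivity assumption. Every distribution in the ball, however complex, is matched on all the tests by one generator that respects the budget. The width of the characterization is
$$\omega:=\rho_+-\rho_-=J^*(S/K)-J^*(KS)+\beta+2\delta .$$
It depends on how much the best loss changes over a polynomial range of sizes. The entropy of the data and the true score do not enter.

**Corollary 2 (Robust decisions).** *Assume the conditions of both parts of Theorem 2, with $\mathcal F=\{f(w,\cdot):w\in\mathcal W\}$ and $\rho_-\ge0$. Put*
$$\phi(w)=\sup_{P\in\mathcal G(S,\epsilon)}\mathbb E_Pf(w,x),\qquad U_\rho(w)=\sup_{P\in\mathcal K(\rho)}\mathbb E_Pf(w,x).$$
*Then for every $w$,*
$$U_{\rho_-}(w)-\delta\le\phi(w)\le U_{\rho_-}(w)+\delta+\sqrt{\omega/2}.$$
*In particular, a minimizer $\hat w$ of $\phi$ satisfies, for every test distribution $P\in\mathcal K(\rho_-)$,*
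$$\mathbb E_Pf(\hat w,x)\le\phi(\hat w)+\delta\le\min_wU_{\rho_-}(w)+2\delta+\sqrt{\omega/2}.$$

**Impact of Capacity.** When $\omega$ is small, DRO over this GAS is approximately inclusive-KL DRO around the data. Its radius is the budget minus the best attainable loss. In this regime a bound on model size does not by itself produce a different notion of robustness. Any substantial difference must come from further restrictions, such as a fixed architecture or an incomplete inner maximization.

## 7 Examples

In this section $\Gamma=d$, $T=d^3$ and $d$ is large, so $\beta=o(1)$. Let $D^u_k(y)=\tanh y$, applied coordinatewise. This is the Bayes denoiser for uniform data on $\{\pm1\}^d$, and it has size $O(d)$.

**Proposition 1 (A flat loss with an inaccurate score).** *There are a constant $c>0$ and, for all large $d$, a law $P_0$ such that, with $\bar S=e^{c\sqrt d}$,*
$$J(D^u)-J^*(\bar S)\le e^{-c\sqrt d},\qquad J^*(\bar S)-J^*(\infty)\ge cd,\qquad \mathrm{TV}(\bar P_0,P_{D^u})=1-o(1).$$

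For these data, (2) is vacuous for every model of size up to $\bar S$. Yet $\omega=2\delta+o(1)$ whenever $S/K$ and $KS$ lie between the size of $D^u$ and $\bar S$. The last equality shows that small tests cannot be replaced by total variation in Corollary 1(a).

**Proposition 2 (The factor $B$ is necessary for black-box rules).** *For $v\in\{\pm1\}^d$, let $P_0$ be the point mass at $v$. Put $B=2^d$ and $h_v=1+(B-1)\mathbf 1\{\mathrm{sign}\,Y_T=v\}$. Then $\mathrm{DV}_{D^u}(h_v)\ge\log B-1$.*

*Let $D'$ be a randomized denoiser that depends on $v$ only through at most $q$ queries to $h_v$ per evaluation. Averaged over its randomness and a uniform $v$,*
$$J(D^u)-J(D')\le\log(1+Tq)+\beta .$$

Algorithm 1 is a rule of this kind. Any such rule that attains the guarantee of Theorem 1 needs $\Omega(B/T)$ queries.

## 8 Conclusion

A diffusion model's training loss controls what small tests can detect, whether or not the model approximates the true score. The relevant quantity is the part of the loss that a polynomially larger model can remove. For Lipschitz tests and polynomially many steps, the best losses at nearby sizes bound the generative ambiguity set from both sides.

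**Limitations and Future Directions.** The inclusions hold for all data on the cube, but we do not claim that $\omega$ is always small. It is measured in nats per sample, and not per coordinate. Our polynomials have high degree, and $J^*$ is an infimum over all circuits, which training need not find. It would be useful to know which standard architectures can represent the rollout denoiser at small cost.

## Appendix A Theorem Proofs

Below, $C$ denotes a universal constant. Clipping a denoiser to $\mathcal X$ adds $O(d)$ gates and does not increase its loss. A randomized construction becomes a circuit once its random inputs are fixed as constants.

### A.1 Proof of Theorem 1

The first lemma says that, at small signal, one Gaussian predicts almost as well as any given distribution, for all signals at once.

**Lemma 1.** *Let $0<\kappa\le1$ and $c(z)=z\,\mathbf 1\{|z|\le1/(4\kappa)\}$. Let $\mathcal U$ be a nonempty closed convex subset of $\{|u|\le\kappa\}$. For any law $\nu$ on $\mathbb R^d$, let $b$ be the projection of $\mathbb E_\nu c$ onto $\mathcal U$. Then for all $u\in\mathcal U$,*
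$$\tfrac12|u-b|^2\le D_{\rm KL}(\mathcal N(u,I)\|\nu)+Cd\kappa^3 .$$

*Proof.* Put $a=u-b$ and $\psi=\langle a,c\rangle$. Then $|a|\le2\kappa$ and $|\psi|\le\frac12$. Let $Z\sim\mathcal N(u,I)$. Apply the Donsker–Varadhan inequality to $\log(1+\psi)$, and use $x-x^2/2-|x|^3\le\log(1+x)\le x$ for $|x|\le\frac12$. This gives
$$D_{\rm KL}(\mathcal N(u,I)\|\nu)\ge\mathbb E\big[\psi(Z)-\tfrac12\psi(Z)^2-|\psi(Z)|^3\big]-\langle a,\mathbb E_\nu c\rangle .$$
Gaussian moment bounds give
$$|\mathbb E\psi(Z)-\langle a,u\rangle|\le16\kappa^2\,\mathbb E\big[|\langle a,Z\rangle|\,|Z|^2\big]\le Cd\kappa^3,$$
$$\mathbb E\psi(Z)^2\le|a|^2+4\kappa^4,\qquad \mathbb E|\psi(Z)|^3\le C\kappa^3.$$
The divergence is therefore at least $\langle a,u-\mathbb E_\nu c\rangle-\frac12|a|^2-Cd\kappa^3$. Since $b$ is a projection, $\langle u-b,\mathbb E_\nu c-b\rangle\le0$. Hence $\langle a,u-\mathbb E_\nu c\rangle\ge|a|^2$. ∎

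**Step 1: an estimator with memory.** Split each block $[\gamma_k,\gamma_{k+1}]$ into $n\ge\Gamma d$ equal cells. Write cell $j$ as $[t_j,t_j+\tau_j]$, and put $Z_j=(Y(t_j+\tau_j)-Y(t_j))/\sqrt{\tau_j}$.

Extend $\mathbb P$, $\mathbb W$ and $\mathbb Q_D$ to this grid. Under $\mathbb Q_D$, keep the drift equal to $D_k(Y_k)$ throughout block $k$. The density $d\mathbb Q_D/d\mathbb W$ is unchanged.

Let $\mathbb Q^h=h\mathbb Q_D/\mathbb E_{\mathbb Q_D}h$. Let $\nu_j$ be the law of $Z_j$ under $\mathbb Q^h$ given the path up to $t_j$, and let $g_j$ be its density relative to $\mathcal N(0,I)$. Then $\prod_jg_j(Z_j)=d\mathbb Q^h/d\mathbb W$. Each $g_j$ is a Gaussian likelihood ratio times a factor in $[1/B,B]$, so $\log g_j(Z_j)$ is $\mathbb P$-integrable.

Under the forward process, given $X$ and the past, $Z_j\sim\mathcal N(u_j,I)$ with $u_j=\sqrt{\tau_j}X$. By (1),
$$\sum_j\mathbb E\,D_{\rm KL}(\mathcal N(u_j,I)\|\nu_j)=\frac\Gamma2\mathbb E|X|^2-\mathbb E_{\mathbb P}\log\frac{d\mathbb Q^h}{d\mathbb W}=J(D)-\mathrm{DV}_D(h).$$

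Apply Lemma 1 with $\mathcal U=\sqrt{\tau_j}\,\mathcal X$ and $\kappa_j=\sqrt{\tau_jd}$. It gives vectors $b_j$ that depend only on the past. We have $d\sum_j\kappa_j^3\le\sqrt{\Gamma^3d^5/n}$. For $n=\lceil C\Gamma^3d^5/\delta^2\rceil$, it follows that
$$\frac12\sum_j\mathbb E|u_j-b_j|^2\le J(D)-\mathrm{DV}_D(h)+\frac\delta2 .$$

**Step 2: rollouts.** Fix the past, and run steps 3–5 of Algorithm 1 at cell $j$. Let $\hat X_j$ be the returned value and $\hat b_j=\sqrt{\tau_j}\hat X_j$.

The number $N$ of accepted rollouts is binomial with success probability at least $1/B$. Given $N$, the accepted increments are independent with law $\nu_j$. Their truncations have norm at most $1/(4\kappa_j)$, and projection is a contraction. Hence
$$\mathbb E|\hat b_j-b_j|^2\le\frac1{16\kappa_j^2}\,\mathbb E\frac2{1+N}\le\frac{B}{8\kappa_j^2M}.$$
On $\mathcal U$, the function $\frac12|u_j-\cdot|^2$ is $2\kappa_j$-Lipschitz. Replacing $b_j$ by $\hat b_j$ thus costs at most $\sqrt{B/(2M)}$ per cell. With $M=\lceil2B(nT/\delta)^2\rceil$,
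$$\frac12\sum_j\tau_j\,\mathbb E|X-\hat X_j|^2\le A:=J(D)-\mathrm{DV}_D(h)+\delta .\tag{3}$$

**Step 3: removing the memory.** Given $Y_k$, the forward path before $\gamma_k$ is a Brownian bridge independent of $X$. So the path drawn in step 2 of Algorithm 1 has the same joint law with $X$ as the true past.

For $k\ge1$, the mean squared error of $D'_k$ is therefore the average of $\mathbb E|X-\hat X_j|^2$ over the cells of block $k-1$. We have $\Delta_k=(1+\eta)\Delta_{k-1}$, and the step $k=0$ costs at most $\eta d/2$. By (3), the expected loss of $D'$ is at most $(1+\eta)A+\eta d/2$. Fix the random inputs so that this bound holds.

If $A\le T\eta d/2$, then $J(D')\le A+\beta$, as required. Otherwise take $D'$ to be the linear denoiser, whose loss is below $A$.

Algorithm 1 uses at most $MT$ evaluations of $D$, $M$ evaluations of $h$, and $O(MTd)$ other gates. This proves the size bound. ∎

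### A.2 Proof of Corollary 1

(a) Replacing $g$ by $1-g$ if necessary, let $a=\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q_D}g\ge0$. Take $h=e^{4ag}\in[1,e^4]$. Hoeffding's lemma gives $\mathrm{DV}_D(h)\ge4a^2-2a^2=2a^2$. Apply Theorem 1.

(b) Clip the better denoiser to obtain $D'$, and let $\ell=\log(d\mathbb Q_{D'}/d\mathbb Q_D)$. This function has size $O(T(S+S'))$. By (1), $\mathbb E_{\mathbb P}\ell\ge a$. By Jensen's inequality, $\mathbb E_{\mathbb Q_D}\ell\le0$.

Under either law, $\ell$ is a martingale term of variance at most $4\Gamma d$ plus a term bounded by $2\Gamma d$. Thus $\|\ell\|_2\le4\Gamma d$. Clip $\ell$ to $[-r,r]$, where $r=16\Gamma^2d^2/a$. Since $(|x|-r)_+\le x^2/(4r)$, each expectation changes by at most $a/4$. Rescaling to $[0,1]$ leaves a difference of at least $a/(4r)=(a/(8\Gamma d))^2$. ∎

### A.3 Three Lemmas for Theorem 2

Lemma 2 matches one law to another by reweighting it and adding atoms. Lemmas 3 and 4 carry out these two operations within the class of diffusion samplers.

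Fix $\rho>0$. Call $h:\mathcal X\to(0,\infty)$ *admissible* if it has size at most $Cs/\delta^4$ and
$$e^\rho h\in[\delta/2,\,2/\delta],\qquad \mathbb E_{\bar P_0}\log h=-\rho .$$
When the tests are $L$-Lipschitz, we also require $\log h$ to be $(L/\delta)$-Lipschitz.

**Lemma 2 (Matching).** *Let $Q,R$ be laws on $\mathcal X$, and suppose that $\mathbb E_R[1/h]\ge1$ for every admissible $h$. Then there are an average $\bar h$ of $q=O(\delta^{-2}\log(2|\mathcal F|))$ admissible functions and a law $\mu$ on at most $q$ points such that $\alpha:=1-\mathbb E_Q\bar h\ge0$ and*
$$\mathbb E_{\bar P_0}\log\bar h\ge-\rho,\qquad d_{\mathcal F}(R,\ \bar hQ+\alpha\mu)\le7\delta .$$

*Proof.* Add the functions $1-f$ to $\mathcal F$. Fix a convex combination $\bar f$ of tests. Let $m=\sup_{\mathcal X}\bar f$, and choose $x^*$ with $\bar f(x^*)\ge m-\delta$.

Draw $\lceil\delta^{-4}\rceil$ tests independently according to the weights of $\bar f$. Let $g$ be the minimum of their average and $m$. At each point, the expected value of $|g-\bar f|$ is at most $\delta^2/2$. Some draw therefore satisfies
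$$\mathbb E_Q|g-\bar f|+\mathbb E_R|g-\bar f|\le\delta^2 .$$

For $\lambda\ge m+\delta$, define
$$c_\lambda=\exp\big(\mathbb E_{\bar P_0}\log(\lambda-g)-\rho\big),\qquad h_\lambda=\frac{c_\lambda}{\lambda-g}.$$
Each $h_\lambda$ is admissible. The number $\mathbb E_Qh_\lambda$ is continuous in $\lambda$ and tends to $e^{-\rho}<1$. Take the least $\lambda\ge m+\delta$ for which it is at most one, and write $h=h_\lambda$. Then either $\lambda=m+\delta$ or $\mathbb E_Qh=1$. Since $hg=\lambda h-c_\lambda$,
$$\mathbb E_Q[hg]+(1-\mathbb E_Qh)m=\lambda-c_\lambda-(\lambda-m)(1-\mathbb E_Qh)\ge\lambda-c_\lambda-\delta .$$

Let $Q'$ be $hQ$ with the missing mass placed at $x^*$. As $h\le2/\delta$, we get $\mathbb E_{Q'}\bar f\ge\lambda-c_\lambda-4\delta$. The hypothesis $\mathbb E_R[1/h]\ge1$ says that $\mathbb E_Rg\le\lambda-c_\lambda$. Hence $\mathbb E_R\bar f-\mathbb E_{Q'}\bar f\le5\delta$.

Such a $Q'$ exists for every $\bar f$. Apply the minimax theorem to the convex hull of the vectors $(\mathbb E_Rf-\mathbb E_{Q'}f)_{f\in\mathcal F}$. It gives a finite mixture of the laws $Q'$ for which every coordinate is at most $6\delta$. By Hoeffding's inequality, some average of $q$ components has every coordinate at most $7\delta$. This average has the stated form. The bound on $\mathbb E_{\bar P_0}\log\bar h$ follows from concavity of the logarithm. ∎

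**Lemma 3 (Reweighting).** *Let $D$ take values in $\mathcal X$ and have size $S$. Let $h:\mathbb R^d\to[1,B]$ be a $\Lambda$-Lipschitz function of $Y_T$ of size $s$, and let $\mathbb Q^h=h\mathbb Q_D/\mathbb E_{\mathbb Q_D}h$. If $T\ge\mathrm{poly}(d,\Gamma,B,\Lambda,1/\delta)$, there is a denoiser $D'$ with*
$$\mathrm{TV}(\mathbb Q_{D'},\mathbb Q^h)\le\delta,\qquad J(D')\le J(D)-\mathrm{DV}_D(h)+\delta .$$
*Its norm is bounded by $\mathrm{poly}(d,B,\Lambda)$, and its size is $(S+s)\,\mathrm{poly}(d,\Gamma,T,B,\Lambda,1/\delta)$.*

*Proof.* In this proof, $\lesssim$ hides polynomials in $d,\Gamma,B,\Lambda$. Note that $\Delta:=\max_k\Delta_k\lesssim1/T$ and $\Delta_j\le2\Delta_{j-1}$.

*Regularity of the value function.* Let $\mathsf H_t$ denote convolution with $\mathcal N(0,tI)$. Define
$$V_k(y)=\mathbb E_{\mathbb Q_D}[h\mid Y_k=y],\qquad F_k=\mathsf H_{\Delta_k}V_{k+1},\qquad r_k=V_k-F_k .$$
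We use $\mathrm{Lip}(\mathsf H_t\varphi)\le\|\varphi\|_\infty/\sqrt t$. In particular, $A:=\max_k\mathrm{Lip}(F_k)$ is finite. Since $V_k(y)=F_k(y+\Delta_kD_k(y))$, we have $\|r_k\|_\infty\le A\sqrt d\,\Delta_k$. Iterating the definitions gives, for $k<l\le T$,
$$V_{k+1}=\mathsf H_{\gamma_l-\gamma_{k+1}}V_l+\sum_{k<j<l}\mathsf H_{\gamma_j-\gamma_{k+1}}r_j .\tag{4}$$

Take $l$ to be the first index with $\gamma_l-\gamma_k\ge1/(64d)$, or $l=T$ if there is none. Apply $\mathsf H_{\Delta_k}$ to (4). The first term then has Lipschitz constant at most $\max(8B\sqrt d,\Lambda)$. The sum has Lipschitz constant at most
$$A\sqrt d\sum_{k<j<l}\frac{2\Delta_{j-1}}{\sqrt{\gamma_j-\gamma_k}}\le4A\sqrt{d(\gamma_{l-1}-\gamma_k)}\le\frac A2 .$$
Thus $A\le2\max(8B\sqrt d,\Lambda)$, although $D$ may be discontinuous.

*The reweighted steps are nearly Gaussian.* Fix $y$ and put $m=y+\Delta_kD_k(y)$. Under $\mathbb Q^h$, the innovation $z=(Y_{k+1}-m)/\sqrt{\Delta_k}$ has density
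$$g_k(z)=V_{k+1}(m+\sqrt{\Delta_k}z)/V_k(y)\in[1/B,B]$$
relative to $\mathcal N(0,I)$. Its mean is $b_k=\sqrt{\Delta_k}\nabla F_k(m)/V_k(y)$, so $|b_k|\le A\sqrt{\Delta_k}$.

For a function in $L^2(\mathcal N(0,I))$, write $\|\cdot\|_*$ for its distance from the affine functions. The function $\mathsf H_t\varphi(m+\sqrt{\Delta_k}z)$ is the Mehler transform of $\varphi(m+\sqrt{t+\Delta_k}\,z)$, with squared correlation $\Delta_k/(t+\Delta_k)$. This transform multiplies Hermite components of degree at least two by at most that squared correlation.

Apply this fact to each term of (4) with $l=T$, using the Gaussian Poincaré inequality for $h$. We obtain
$$\|g_k\|_*\le\frac{\Lambda\Delta_k}{\sqrt{\Gamma-\gamma_k}}+A\sqrt d\sum_{k<j<T}\frac{\Delta_k\Delta_j}{\gamma_j-\gamma_k}\lesssim\zeta_k,$$
where
$$\zeta_k:=\frac{\Delta_k}{\sqrt{\Gamma-\gamma_k}}+\Delta_k\log\frac{e\Gamma}{\Delta_k}.$$
Since $\Delta_k\le\Gamma-\gamma_k$ and $\sum_k\Delta_k/\sqrt{\Gamma-\gamma_k}\le2\sqrt\Gamma$, we have $\sum_k\zeta_k^2\lesssim\sqrt\Delta$.

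Define $D^\circ_k=D_k+b_k/\sqrt{\Delta_k}$. Its innovation density is $g_k^\circ=e^{\langle b_k,z\rangle-|b_k|^2/2}$. For $|b|\le1$,
$$\big\|e^{\langle b,z\rangle-|b|^2/2}\big\|_*^2=e^{|b|^2}-1-|b|^2\le|b|^4.\tag{5}$$
The densities $g_k$ and $g_k^\circ$ have the same mass and mean. Their difference is therefore orthogonal to affine functions, and $\|g_k-g_k^\circ\|_2\lesssim\zeta_k$. Bounding KL by $\chi^2$ and using $g_k\ge1/B$ gives
$$D_{\rm KL}(\mathbb Q_{D^\circ}\|\mathbb Q^h)\lesssim\sqrt\Delta .$$

*The loss.* Under the forward process, given $X$ and $Y_k$, the innovation has law $\mathcal N(u,I)$ with $|u|\le2\sqrt{d\Delta_k}$. Let $p_u$ be its density relative to $\mathcal N(0,I)$. For the stated $T$, both $|u|$ and $|b_k|$ are at most $\frac12$. By $\log x\le x-1$, orthogonality and (5),
$$\mathbb E_{\mathcal N(u,I)}\log\frac{g_k}{g_k^\circ}\le\mathbb E_{\mathcal N(0,I)}\Big[(g_k-g_k^\circ)\frac{p_u}{g_k^\circ}\Big]\le\|g_k-g_k^\circ\|_2\,\Big\|\frac{p_u}{g_k^\circ}\Big\|_*\lesssim\zeta_k\Delta_k .$$
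Under $\mathbb P$, the sum $\sum_k\log g_k$ has mean $\mathrm{DV}_D(h)$. By (1), the sum $\sum_k\log g_k^\circ$ has mean $J(D)-J(D^\circ)$. Hence
$$J(D^\circ)-J(D)+\mathrm{DV}_D(h)\lesssim\Delta^{1/4}.$$

*Computing $b_k$.* Estimate $b_k(y)$ by the average first innovation of those among $M$ rollouts from $y$ that are accepted with probability $h/B$. Use zero if none is accepted. Clip each coordinate to $[-A\sqrt{\Delta_k},A\sqrt{\Delta_k}]$, and call the result $\hat b_k(y)$.

An accepted innovation has second moment at most $Bd$. As in Step 2 of Appendix A.1, $\mathbb E|\hat b_k(y)-b_k(y)|^2\le2B^2d/M$ for every $y$. Fix the random inputs so that
$$\sum_k(\mathbb E_{\mathbb P}+\mathbb E_{\mathbb Q_{D^\circ}})|\hat b_k-b_k|^2\le\theta:=4TB^2d/M .$$
Put $D'_k=D_k+\hat b_k/\sqrt{\Delta_k}$. Then $D_{\rm KL}(\mathbb Q_{D^\circ}\|\mathbb Q_{D'})\le\theta/2$. By Cauchy–Schwarz, $J(D')-J(D^\circ)\lesssim\sqrt\theta$. A polynomial $M$ and Pinsker's inequality complete the proof. ∎

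**Lemma 4 (Adding atoms).** *Let $D$ have size $S$ and norm at most $R$, where $R\ge\sqrt d$. Let $\alpha\in[0,1)$, and let $\mu$ be a law on $q$ points of $\mathcal X$. If $T\ge\mathrm{poly}(R,\Gamma,L,1/\delta)$, there is a denoiser $D'$ of size $S+O(qd)$ such that*
$$J(D')\le J(D)-\log(1-\alpha)+\delta .$$
*Moreover, $P_{D'}$ and $(1-\alpha)P_D+\alpha\mu$ differ by at most $\delta$ on every $L$-Lipschitz test.*

*Proof.* Since $\eta\le\log_2(1+\Gamma)/T$, we may assume that $\eta$ is below any fixed inverse polynomial in $R,\Gamma,L,1/\delta$. Put $n=\lceil\eta^{-1/4}\rceil$ and $v=\eta^{-2/5}\ge4R$. Then $\eta^{3/4}\le\gamma_n\le C\eta^{3/4}$. Write $y^{(1)}$ for the first coordinate of $y$, and define
$$M_k(y)=1-\alpha+\alpha e^{vy^{(1)}-v^2\gamma_k/2},\qquad p_k=1-\frac{1-\alpha}{M_k},\qquad O_k=\{y^{(1)}>v\gamma_k/2\}.$$

The new denoiser is defined as follows.

- For $k<n$, let $D'_k=vp_ke_1$.
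- For $k\ge n$, let $D'_k=D_k$ outside $O_k$.
- For $n\le k<T-1$, let $D'_k=ve_1$ on $O_k$.
- On $O_{T-1}$, let $D'_{T-1}(y)=(\Gamma x(y)-y)/\Delta_{T-1}$.

Here $x(y)$ is an atom selected by thresholds on $y^{(1)}$, chosen so that $x(y)\sim\mu$ when $y^{(1)}\sim\mathcal N(v\gamma_{T-1},\gamma_{T-1})$.

*The first $n$ steps.* For $k<n$, let $\ell=v\sqrt{\Delta_k}\le2\eta^{1/10}$, and let $z$ be the normalized increment of the first coordinate. Then $M_{k+1}/M_k=1-p_k+p_ke^{\ell z-\ell^2/2}$. Uniformly in $p\in[0,1]$,
$$\log(1-p+pe^w)=pw+\tfrac12p(1-p)w^2+O(|w|^3).$$
If $z\sim\mathcal N(u,1)$ with $|u|\le\ell$, this gives
$$\mathbb E\log(M_{k+1}/M_k)=p_k\ell u-\tfrac12p_k^2\ell^2+O(\ell^3).$$
The main term is the expected log-density of the Gaussian step of $D'$ relative to a step with zero drift. Therefore, along any process $\gamma X'+W(\gamma)$ with $|X'^{(1)}|\le v$,
$$\mathbb E\log M_n=\mathbb E\log\frac{d\mathbb Q_{D'}}{d\mathbb W}\Big|_{\text{first }n\text{ steps}}+O(\eta^{1/20}).\tag{6}$$

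First take $X'=X$. We have $M_n\ge1-\alpha$. By (6) and the $n$-step form of (1), these steps contribute at most $-\log(1-\alpha)+\gamma_nd/2+O(\eta^{1/20})$ to $J(D')$.

Next take $X'=ve_1$ with probability $\alpha$, and $X'=0$ otherwise. The path law is $(1-\alpha)\mathbb W+\alpha\mathbb W_v$, where $\mathbb W_v$ has constant drift $ve_1$. Its density on the first $n$ steps is $M_n$, so (6) bounds its KL divergence from $\mathbb Q_{D'}$ on those steps. On the same steps, Pinsker's inequality gives $\mathrm{TV}(\mathbb W,\mathbb Q_D)\le R\sqrt{\gamma_n}$. Thus the first $n$ steps of $\mathbb Q_{D'}$ are within total variation $O(\eta^{1/40})+R\sqrt{\gamma_n}$ of $(1-\alpha)\mathbb Q_D+\alpha\mathbb W_v$.

*The later steps.* For $k\ge n$, each of $\mathbb P(Y_k\in O_k)$, $\mathbb Q_D(Y_k\in O_k)$ and $\mathbb W_v(Y_k\notin O_k)$ is at most
$$e^{-v^2\gamma_k/32}\le e^{-\eta^{-1/20}/32}.$$
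Take a union bound over $k$. Outside these events, the first component continues as $\mathbb Q_D$. The second ends at $Y_T=\Gamma x+\sqrt{\Delta_{T-1}}\xi$ with $x\sim\mu$. The final noise changes the mean of an $L$-Lipschitz test by at most $L\sqrt{d\Delta_{T-1}}$.

Outside the sets $O_k$, the later steps contribute at most $J(D)$ to the loss. On these sets, Cauchy–Schwarz bounds their contribution by $\mathrm{poly}(d,\Gamma,1/\eta)\,e^{-\eta^{-1/20}/64}$. For the stated $T$, the errors in each conclusion sum to at most $\delta$. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

**Part (a).** Let $D$ have size $S$ and $J(D)\le\epsilon$. Then $\rho_+>0$. Use Lemma 2 with tolerance $\delta/7$, $\rho=\rho_+$, $Q=\bar P_0$ and $R=P_D$.

For an admissible $h$, a multiple of $1/h$ takes values in $[1,C/\delta^2]$. Theorem 1, applied to this function of the output, gives
$$\rho_+-\log\mathbb E_{P_D}[1/h]\le J(D)-J^*(KS)+\beta+\delta\le\rho_+ .$$
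So the hypothesis of Lemma 2 holds. The resulting law $P=\bar h\bar P_0+\alpha\mu$ satisfies $d_{\mathcal F}(P_D,P)\le\delta$ and
$$D_{\rm KL}(\bar P_0\|P)\le-\mathbb E_{\bar P_0}\log\bar h\le\rho_+ .$$

**Part (b).** If $\rho_-<0$, there is nothing to prove. Let $P\in\mathcal K(\rho_-)$. Put $\delta'=\delta/10$ and $\rho=\rho_-+\delta'$, and use all three lemmas with tolerance $\delta'$. Choose a clipped denoiser $D$ of size $S/K+O(d)$ with $J(D)\le J^*(S/K)+\delta'$.

For every admissible $h$, the Donsker–Varadhan inequality gives
$$\rho-\log\mathbb E_P[1/h]\le D_{\rm KL}(\bar P_0\|P)\le\rho .$$
Lemma 2 with $Q=P_D$ and $R=P$ therefore provides $\bar h,\alpha,\mu$ with $d_{\mathcal F}(P,\bar hP_D+\alpha\mu)\le7\delta'$.

A multiple of $\bar h$ takes values in $[1,4/\delta'^2]$ and is $(4L/\delta'^3)$-Lipschitz. It witnesses a divergence of at least $-\rho-\log(1-\alpha)$. Lemma 3 gives a denoiser $D^1$ with
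$$\mathrm{TV}\Big(P_{D^1},\frac{\bar hP_D}{1-\alpha}\Big)\le\delta',\qquad J(D^1)\le J(D)+\rho+\log(1-\alpha)+\delta' .$$
The bound on the norm of $D^1$ does not depend on $T$, so Lemma 4 applies. It gives $D^2$ with $d_{\mathcal F}(P,P_{D^2})\le9\delta'$ and
$$J(D^2)\le J(D)+\rho+2\delta'\le\epsilon-\delta+4\delta'\le\epsilon .$$
The size of $D^2$ is at most $(S/K)\,\mathrm{poly}(d,\Gamma,T,s,L,\log|\mathcal F|,1/\delta)\le S$. ∎

**Corollary 2.** Theorem 2 gives $U_{\rho_-}-\delta\le\phi\le U_{\rho_+}+\delta$. KL divergence is convex in its second argument, so $\rho\mapsto U_\rho(w)$ is concave. By concavity and Pinsker's inequality,
$$U_{\rho_+}-U_{\rho_-}\le U_\omega-U_0\le\sqrt{\omega/2}.$$
Both claims follow. ∎

### A.5 Proofs of the Propositions

**Proposition 1.** Let $P_0$ be the empirical law of $m=\lceil e^{\sqrt d}\rceil$ independent uniform points of $\{\pm1\}^d$. Let $J_u$ denote the training loss for uniform data.

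A class computed with $t$ real parameters and $t$ arithmetic, exponential and comparison operations has VC dimension polynomial in $t$ (Anthony and Bartlett, 1999, Theorem 8.14). There are $S^{O(S)}$ circuit graphs of size $S$. Hence, for each $k$, the functions
$$(x,\xi)\mapsto|x-\mathrm{clip}\,D_k(\gamma_kx+\sqrt{\gamma_k}\xi)|^2\in[0,4d]$$
with $D$ of size $S$ have pseudo-dimension $\mathrm{poly}(S)$. The uniform convergence bound for such classes, followed by Jensen's inequality over $\xi$, gives
$$\mathbb E\sup_{D\text{ of size }\bar S}|J(\mathrm{clip}\,D)-J_u(\mathrm{clip}\,D)|\le\frac{\Gamma d\,\mathrm{poly}(\bar S)}{\sqrt m}\le\tfrac12e^{-c\sqrt d}$$
for a small $c$. Fix a sample that meets this bound. Since $D^u$ minimizes $J_u$, the first claim follows.

For uniform data the coordinates are independent, so $J_u(D^u)=\Omega(d)$. For $P_0$ we have $\mathcal I\le\log m$, so (2) gives $J^*(\infty)=O(\sqrt d)$. This proves the second claim.

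Under $P_{D^u}$ the sign vector of the output is uniform. Under $\bar P_0$ it is one of the $m$ sample points with probability at least $1-de^{-d/2}$. This proves the third claim. ∎

**Proposition 2.** We have $\mathbb E_{\mathbb Q_{D^u}}h_v\le2$ and $\mathbb E_{\mathbb P}\log h_v\ge(1-de^{-d/2})\log B$. The first claim follows.

Fix the random inputs of $D'$. We may assume that its loss is finite for every $v$. Let $\pi_v$ be its path density with oracle $h_v$, and let $\pi_\emptyset$ be its path density with the constant oracle $1$, stopped after $q$ queries per evaluation.

Let $E_v$ be the set of paths along which the latter rule queries a trajectory with final sign vector $v$. Outside $E_v$ we have $\pi_v=\pi_\emptyset$, so both densities give $E_v$ the same mass. Each path lies in at most $Tq$ of the sets $E_v$. Therefore
$$\int\max_v\pi_v\le1+\sum_v\int_{E_v}\pi_\emptyset\le1+Tq .$$

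For a uniform $v$, the forward path has the density $p_u$ of uniform data. By (1), the average decrease in loss is
$$\mathbb E\log\frac{\pi_v(Y)}{p_u(Y)}+D_{\rm KL}(p_u\|\mathbb Q_{D^u}).$$
Jensen's inequality bounds the first term by $\log\int\max_v\pi_v$. Since $D^u$ is the Bayes denoiser for uniform data, (2) bounds the second by $\beta$. ∎
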